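\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\ii}{\mathbf i}
\newcommand{\bmu}{\bar\mu}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{A size-independent converse small-gain theorem for hierarchical networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of finite-gain sub-systems is stable if a matrix formed from the gains and the signed interconnection weights is discrete-time diagonally stable~(DTDS). We prove a converse for linear time-invariant, single-input single-output sub-systems and real weights. Suppose that the network is built from nested clusters, each with a scalar input, a scalar output, and at most~$m$ sub-clusters. Then DTDS is necessary for robust stability up to a factor in the gains that depends only on~$m$, and not on the size of the network or the depth of the nesting. In particular, one absolute constant serves all series--parallel--feedback block diagrams, all trees, and all nested gather-and-broadcast networks. The constant cannot be one. Already for~$m=2$, no such constant exists for complex weights, or for the classical test that ignores the signs.
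\end{abstract}

\begin{IEEEkeywords}
Networked systems, diagonal stability, structured singular value, univalent functions.
\end{IEEEkeywords}

\section{Introduction}

Small-gain theorems certify the stability of a network from the gains of its sub-systems and the way they are connected. Ofir and Margaliot~\cite{OM} showed that a network with gains~$\gamma_1,\dots,\gamma_n$ and a real interconnection matrix~$A$ is finite-gain $L_2$ stable if~$\Gamma A$ is discrete-time diagonally stable~(DTDS), where~$\Gamma:=\diag(\gamma_1,\dots,\gamma_n)$. Unlike the classical tests, this one uses the signs of the weights. They also characterized DTDS for a rank one perturbation of a Schur diagonal matrix. It is natural to ask how much of the true stability margin the test gives away.

The known answers depend on the class of sub-systems:
(1)~if arbitrary time-varying sub-systems are allowed then the test is exact~\cite{MT,Shamma};
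(2)~for linear time-invariant~(LTI) sub-systems the exact condition involves the structured singular value, and it agrees with DTDS in special cases such as~$n\le3$, rank one, or non-negative weights~\cite{Doyle,PD};
and (3)~in general the two margins differ by a factor of at most~$O(n)$~\cite{Rump}, and Treil~\cite{Treil} proved that for complex matrices the factor is unbounded.

Here, we prove a bound that does not depend on~$n$ for \emph{hierarchical} networks of single-input single-output~(SISO) sub-systems. These are obtained by nesting clusters that communicate through rank one links. They include the main graph structures for which diagonal stability has been characterized, namely, trees~\cite{BH}, cycles~\cite{AS} and cacti~\cite{Arcak}, as well as rank one interconnections~\cite{SM,OM}. If the weights are real and every cluster has at most~$m$ sub-clusters, then the loss is at most a constant~$C_m$. There is a loss already for six sub-systems, so the point is that the losses of the different levels do not accumulate. This is not a consequence of the hierarchical structure alone: we show that with complex weights they do accumulate.

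Propagating sets of frequency response values along a tree is a classical technique~\cite{Ackermann}. The new ingredient is the Schwarzian derivative of the conformal map onto such a set. For real weights, a level that makes the DTDS test more conservative must either enlarge the set or decrease this derivative, and the derivative is bounded. The accounting is in the spirit of the Bellman function method~\cite{NTV}.

Section~\ref{sec:pre} collects the tools that we need. Section~\ref{sec:main} gives the main result and the complex counterexample, Section~\ref{sec:appl} lists applications, and Section~\ref{sec:disc} describes what remains open. The key estimate is proved in the Appendix.

We write~$\rho(A)$ for the spectral radius, $|A|$ for the matrix of absolute values, $A[S,S']$ for the sub-matrix with rows~$S$ and columns~$S'$, and~$\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The open unit disc is~$\DD$, and~$\ii:=\sqrt{-1}$. For~$z\in\C^n$, we let~$Z:=\diag(z)$. If~$y_1,\dots,y_n$ are vectors in a Euclidean space, then~$(Ay)_i:=\sum_j a_{ij}y_j$ and~$\|y\|^2:=\sum_j\|y_j\|^2$.

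\section{Preliminaries}\label{sec:pre}

\subsection{Two stability margins}
For~$A\in\C^{n\times n}$, let
\[
\mu(A):=\max_{|z_i|\le1}\rho(AZ),\quad
\bmu(A):=\inf_{D}\|D^{1/2}AD^{-1/2}\|,
\]
where~$D$ ranges over the positive diagonal matrices. Then~$\mu\le\bmu$. A real matrix is DTDS iff~$\bmu(A)<1$. Also, $\mu(A)<1$ iff~$\det(I-AZ)\ne0$ whenever all~$|z_i|\le1$. The next result is a discrete-time form of the alternative in~\cite{BBP}.

\begin{Lemma}\label{lem:alt}
Let~$r>0$. If there are vectors~$y_1,\dots,y_n$, not all zero, with
\begin{equation}\label{eq:cert}
\|y_i\|\le r\|(Ay)_i\|\text{ for all }i,
\end{equation}
then~$r\bmu(A)\ge1$. For real~$A$ the converse holds, with real vectors.
\end{Lemma}
\begin{IEEEproof}
For the first claim, square~\eqref{eq:cert}, multiply by~$d_i$, and sum. If~$r\bmu(A)\ge1$ then~$D-r^2A^\top DA$ is not positive-definite for any non-negative diagonal~$D$. The minimax theorem gives~$X\succeq0$ of trace one with~$X_{ii}\le r^2(AXA^\top)_{ii}$ for all~$i$. Take vectors with Gram matrix~$X$.
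\end{IEEEproof}

For a function~$g$ that is holomorphic near a closed polydisc centered at~$0$, let~$[g]$ be the geometric mean of~$|g|$ over the torus of that polydisc. Then~$[gh]=[g][h]$. By subharmonicity, $[g]$ does not increase when the radii decrease. In particular, $[g]\ge|g(0)|$. Bounds of the type given in part~(b) below are due to Rump~\cite{Rump}.

\begin{Lemma}\label{lem:mean}
(a) If~$g$ is a ratio of two affine functions of one variable, with no pole in~$|z|\le t$, then~$[g']\le(2/t)[g]$ on~$|z|=t$.
(b)~If every row of the real matrix~$T$ has at most~$m$ non-zero entries, then~$\bmu(T)\le2m\mu(T)$.
\end{Lemma}
\begin{IEEEproof}
(a) Write~$g=(n_0+n_1z)/(1-qz)$ with~$|q|<1/t$. Jensen's formula gives~$[g]=\max\{|n_0|,t|n_1|\}$ and~$[g']=|n_1+qn_0|$.

(b) Let~$t\mu(T)<1$, $u:=(I-TZ)^{-1}\mathbf 1$ and~$R:=(I-TZ)^{-1}T$, and take means over~$|z_j|=t$. We have~$\partial_ju_i=R_{ij}u_j$, $[R_{ij}]\ge|T_{ij}|$ and~$[u_j]\ge1$. By~(a), $|T_{ij}|[u_j]\le(2/t)[u_i]$, so~$\rho(|T|)\le2m/t$. Finally, $\bmu(T)\le\rho(|T|)$ by~\cite[Prop.~4]{OM}.
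\end{IEEEproof}

\subsection{Univalent functions}\label{sec:univ}
Let~$h(\zeta)=\zeta+a\zeta^2+\cdots$ be holomorphic and injective on~$\DD$, with real coefficients. Let~$\mathcal U$ be the set of all functions~$f=h/(1+ah)$ obtained in this way. Then
\[
f(\zeta)=\zeta+s(f)\zeta^3+\cdots,
\]
and~$6s(f)$ is the Schwarzian derivative of~$h$ at~$0$. We use the following classical facts~\cite[Chapter~2]{Duren}: $|a|\le2$, $|s(f)|\le1$, $|h(\zeta)|\le|\zeta|/(1-|\zeta|)^2$, $h(\DD)\supset\frac14\DD$, and~$f(\DD)\supset\frac12\DD$. Hence, $|ah|<1$ and~$|f(\zeta)|\le2|\zeta|$ for~$|\zeta|\le1/8$, and~$|f^{-1}(z)|\le2|z|$ for~$|z|<1/2$. By Cauchy's estimates, the first two derivatives of~$f$ and of~$f^{-1}$ are bounded by an absolute constant on the disc of radius~$1/16$.

We also use F.~Wiener's inequality (see~\cite{Bohr}): if~$|\sum_l g_l\tau^l|\le1$ on~$\DD$, then~$|g_l|\le1-|g_0|^2$ for all~$l\ge1$.

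\section{A converse small-gain theorem}\label{sec:main}

Consider~$n$ SISO sub-systems~$G_i$, with inputs~$u_i$ and outputs~$y_i$, connected by
\begin{equation}\label{eq:net}
u=v+Ay,
\end{equation}
where~$v$ is an external input.

Call~$S\subset\{1,\dots,n\}$ a \emph{cluster} if~$A[S,S^c]$ and~$A[S^c,S]$ both have rank at most one. Thus, a cluster receives one scalar signal from the rest of the network, and sends one back. This is a weighted version of a split of a digraph~\cite{Cunningham}. We say that~$A$ has \emph{width at most~$m$} if there is a rooted tree with leaves~$1,\dots,n$ in which every vertex has at most~$m$ children, and the leaves below every vertex form a cluster. The depth of the tree is arbitrary, and~$A$ may be dense and of full rank. The property is inherited by~$\Gamma A$ and by principal sub-matrices.

Our main result is the following.

\begin{Theorem}\label{thm:main}
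For every~$m\ge2$ there is a constant~$C_m$ such that, for all~$n$ and all~$A\in\R^{n\times n}$ of width at most~$m$,
\begin{equation}\label{eq:main}
\bmu(A)\le C_m\,\mu(A).
\end{equation}
Consequently, if~\eqref{eq:net} with such an~$A$ is finite-gain $L_2$ stable for all LTI sub-systems with gains at most~$\gamma_i$, then~$\Gamma A/C_m$ is DTDS.
\end{Theorem}

\begin{Remark}
By~\cite[Theorem~1]{OM}, the network is then stable for all nonlinear and time-varying sub-systems with gains at most~$\gamma_i/C_m$, provided that it is well-posed. The only LTI sub-systems used in the proof are a gain followed by a delay.
\end{Remark}

The proof uses an estimate for a single level of the hierarchy. Its hypothesis and its conclusion contain the same function~$\chi$, so it can be iterated without loss.

\begin{Proposition}\label{prop:key}
Fix~$m$. For every sufficiently small~$r>0$ there is a function~$\chi:\mathcal U\to[r/2,3r/2]$ with the following property. Let~$k\le m$, $T\in\R^{k\times k}$, $b,c\in\R^k$ and~$f,f_1,\dots,f_k\in\mathcal U$, and let~$\Phi:\DD^k\to\DD$ be holomorphic with~$\Phi(0)=0$. Suppose that whenever all~$|z_j|\le1/16$ we have~$\det(I-TZ)\ne0$ and
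\begin{equation}\label{eq:conj}
c^\top Z(I-TZ)^{-1}b=f\big(\Phi(f_1^{-1}(z_1),\dots,f_k^{-1}(z_k))\big).
\end{equation}
If real vectors~$\xi,y_1,\dots,y_k$ satisfy
\begin{equation}\label{eq:children}
\|y_j\|\le\chi(f_j)\|b_j\xi+(Ty)_j\|\text{ for all }j,
\end{equation}
then~$\|\sum_jc_jy_j\|\le\chi(f)\|\xi\|$.
\end{Proposition}

This is proved in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix~$r<1/(24m)$ as in Prop.~\ref{prop:key}. By homogeneity, \eqref{eq:main} holds with~$C_m:=2/r$ if~$\mu(A)<1$ implies~$\bmu(A)<2/r$. So assume that~$\mu(A)<1$. For a block triangular matrix, both~$\mu$ and~$\bmu$ are the maxima of their values on the diagonal blocks. We may thus assume that~$A$ is irreducible, that~$n\ge2$, and that no vertex of the tree has exactly one child. We identify the vertices with their clusters.

\emph{Step 1: transfer functions.} For a vertex~$S$ other than the root, let the real vectors~$b^S$ and~$c^S$ span the column space of~$A[S,S^c]$ and the row space of~$A[S^c,S]$. Define
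\[
F_S(z):=(c^S)^\top Z(I-A[S,S]Z)^{-1}b^S .
\]
This function is bounded and holomorphic on~$\DD^S$, and~$F_S(0)=0$. It is not constant. Indeed, by irreducibility there is a path in~$S$ from the support of~$b^S$ to that of~$c^S$. A shortest such path is the only one on its set of nodes, so it contributes a monomial that does not cancel.

Let~$S_1,\dots,S_k$ be the children of~$S$. Since they are clusters, $A[S_i,S_j]=T_{ij}b^{S_i}(c^{S_j})^\top$ for~$i\ne j$ and some real~$T_{ij}$. Put~$T_{ii}:=0$. The restrictions of~$b^S$ and~$c^S$ to~$S_j$ have the form~$b_jb^{S_j}$ and~$c_jc^{S_j}$. At the root, put~$b=c=0$. With~$W:=\diag(F_{S_1},\dots,F_{S_k})$, the determinant of~$I-A[S,S]Z$ is~$\det(I-TW)$ times the corresponding determinants of the children. Hence, $\det(I-TW)\ne0$, and
\[
F_S=F(W):=c^\top W(I-TW)^{-1}b .
\]

\emph{Step 2: filling the value sets.} The set~$\Omega_S:=F_S(\DD^S)$ is open, connected, bounded, and symmetric about the real axis. Let~$E_S$ be the component of its complement in the Riemann sphere that contains~$\infty$, and let~$U_S$ be the complement of~$E_S$. Then~$U_S\supset\Omega_S$ is a bounded, symmetric, simply connected domain. At the root, put~$E_S:=\{\infty\}$. We claim that
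\begin{equation}\label{eq:fill}
\det(I-TW)\ne0,\;\; F(W)\in U_S\;\;\text{if all }W_{jj}\in U_{S_j}.
\end{equation}
To show this, consider
\[
\det\big(I-(T+bc^\top/p)W\big)=\det(I-TW)\big(1-F(W)/p\big).
\]
It is non-zero for~$p\in E_S$ and~$W_{jj}\in\Omega_{S_j}$. We replace the sets~$\Omega_{S_j}$ by~$U_{S_j}$ one at a time. The expression is affine in~$W_{jj}$ and non-zero at~$W_{jj}=0$. Its zero in the Riemann sphere is thus a continuous function of~$p$ and the other variables, and these range over a connected set. The zero avoids~$\Omega_{S_j}$, and it equals~$\infty$ when~$p=\infty$ and the other variables vanish. So it stays in~$E_{S_j}$, and this proves~\eqref{eq:fill}.

\emph{Step 3: normalization.} Let~$h_S:\DD\to U_S$ be the Riemann map with~$h_S(0)=0$ and~$h_S'(0)>0$. It has real coefficients. Rescale each~$c^S$ so that~$h_S(\zeta)=\zeta+a_S\zeta^2+\cdots$, and let~$f_S:=h_S/(1+a_Sh_S)\in\mathcal U$. For a leaf we may take~$b^S=c^S=1$, and then~$a_S=a_{ii}$.

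Let~$S$ be neither a leaf nor the root. By~\eqref{eq:fill},
\[
\Phi(\zeta):=h_S^{-1}\big(F(\diag(h_{S_1}(\zeta_1),\dots,h_{S_k}(\zeta_k)))\big)
\]
maps~$\DD^k$ to~$\DD$, and~$\Phi(0)=0$. Define
\[
\tilde T:=T+\diag(a_{S_1},\dots,a_{S_k})-a_Sbc^\top .
\]
For~$|z_j|\le1/16$, let~$\zeta_j:=f_{S_j}^{-1}(z_j)$ and~$W_{jj}:=z_j/(1-a_{S_j}z_j)=h_{S_j}(\zeta_j)$. The Schwarz lemma gives~$|\Phi(\zeta)|\le1/8$, so~$|a_SF(W)|<1$. Therefore
\[
\det(I-\tilde TZ)=\det(I-TW)(1+a_SF(W))\prod_j(1-a_{S_j}z_j)
\]
is non-zero, and
\[
c^\top Z(I-\tilde TZ)^{-1}b=\frac{F(W)}{1+a_SF(W)}=f_S(\Phi(\zeta)).
\]
Thus, Prop.~\ref{prop:key} applies to~$(\tilde T,b,c)$.

\emph{Step 4: induction.} Suppose that real vectors satisfy~$\|y_i\|\le(r/2)\|(Ay)_i\|$ for all~$i$. By Lemma~\ref{lem:alt}, it suffices to show that they all vanish. Define the input~$\xi_S$ and the output~$o_S$ of a cluster by~$A[S,S^c]y_{S^c}=b^S\xi_S$ and~$o_S:=(c^S)^\top y_S$, with~$\xi_S:=0$ at the root. Then
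\begin{equation}\label{eq:ports}
\xi_{S_i}=b_i\xi_S+\sum_jT_{ij}o_{S_j},\qquad o_S=\sum_jc_jo_{S_j}.
\end{equation}
The vectors~$\tilde\xi_S:=\xi_S+a_So_S$ satisfy the same equations with~$\tilde T$ in place of~$T$. At a leaf, $o_S=y_i$ and~$\tilde\xi_S=(Ay)_i$, so~$\|o_S\|\le\chi(f_S)\|\tilde\xi_S\|$. By Prop.~\ref{prop:key} and induction, this holds at every vertex below the root. Since~$|a_S|\le2$, it follows that~$\|o_S\|\le3r\|\xi_S\|$.

Now descend from the root. Every~$U_{S_j}$ contains~$\frac14\DD$, so~\eqref{eq:fill} gives~$\mu(T)\le4$, and Lemma~\ref{lem:mean} gives~$\bmu(T)\le8m<1/(3r)$. If~$\xi_S=0$, then~\eqref{eq:ports} and Lemma~\ref{lem:alt} imply that~$o_{S_j}=0$, and hence~$\xi_{S_j}=0$, for all~$j$. Thus every~$y_i$ is zero, and~\eqref{eq:main} is proved.

\emph{Step 5: destabilizing sub-systems.} If~$\Gamma A/C_m$ is not DTDS then~$\mu(\Gamma A)\ge1$. So~$\hat y=ZA\hat y$ for some~$\hat y\in\C^n\setminus\{0\}$ and~$z_i=|z_i|e^{-\ii\tau_i}$, with~$|z_i|\le\gamma_i$ and~$\tau_i>0$. Let~$G_i$ be the gain~$|z_i|$ followed by the delay~$\tau_i$. Let~$u(t):=\operatorname{Re}(A\hat ye^{\ii t})$ for~$t\ge0$, $y_i:=G_iu_i$, and~$v:=u-Ay$. For~$t>\max_i\tau_i$ we have~$y(t)=\operatorname{Re}(\hat ye^{\ii t})$ and~$v(t)=0$. Thus, an input of finite energy produces an output of infinite energy.
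\end{IEEEproof}

\begin{Remark}\label{rem:root}
Prop.~\ref{prop:key} is not used at the root. Hence, Theorem~\ref{thm:main} remains true if the root has any number of children, provided that each of them receives signals from at most~$m$ of the others.
\end{Remark}

\begin{Example}\label{ex:six}
We show that~$C_2>1$. For~$q\in\C$, let the \emph{junction}~$J_q$ connect two sub-systems to an input~$\xi$ and an output~$o$ by
\[
u_1=\xi+qy_2,\quad u_2=\xi-qy_1,\quad o=(y_1+y_2)/2 .
\]
For~$y_j=z_ju_j$, its determinant is~$1+q^2z_1z_2$ and its transfer function is
\[
J_q(z_1,z_2)=\frac{z_1+z_2}{2(1+q^2z_1z_2)}.
\]
Now let~$\xi,\theta$ be orthonormal vectors, let~$r>0$ satisfy~$|q|r<1$, and put~$r':=r/(1-|q|^2r^2)$. Substitution shows that
\begin{equation}\label{eq:rot}
y_{1,2}=r'(\theta\mp\bar qr\xi),\;\; u_{1,2}=\frac{r'}r(\xi\pm qr\theta),\;\; o=r'\theta
\end{equation}
solve the junction equations, with~$y_j\perp u_j$ and~$\|y_j\|=r\|u_j\|$.

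Connect three copies of~$\frac34J_{1/2}$ in a loop. This gives~$A\in\R^{6\times6}$ of width at most two. For~$|z_j|\le1$, each of the three transfer functions has modulus at most one, with equality only at the values~$\pm\ii$. Their product is never~$1$, so~$\mu(A)<1$. On the other hand, \eqref{eq:rot} with~$r=1$ carries three orthonormal vectors cyclically around the loop, so~$\bmu(A)\ge1$ by Lemma~\ref{lem:alt}.
\end{Example}

\begin{Example}\label{ex:signs}
The classical test~$\rho(|\Gamma A|)<1$ has no converse of this kind. Let the~$n=2^L$ nodes be the leaves of a complete binary tree. Put~$a_{ii}:=0$, and~$a_{ij}:=(-1/2)^l$ if the lowest common ancestor of~$i\ne j$ has height~$l$. Then~$A$ is symmetric and has width at most two. It is diagonalized by the Haar basis, with eigenvalues in~$\{-1,-1/2,0,1/2\}$. Hence, $\bmu(A)\le1$, whereas~$\rho(|A|)=L/2$.
\end{Example}

\subsection{The case of complex weights}
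Complex weights arise as the frequency response of a dynamic interconnection. The next result shows that Theorem~\ref{thm:main} does not extend to them. It also gives an elementary proof of Treil's theorem~\cite{Treil}.

\begin{Theorem}\label{thm:complex}
There is~$c_0>0$ such that for every~$n\ge2$ some~$A\in\C^{n\times n}$ of width at most two satisfies~$\mu(A)\le1$ and~$\bmu(A)\ge c_0(\log n)^{1/4}$.
\end{Theorem}
\begin{IEEEproof}
For small~$q>0$, consider the nested junctions
\[
K(z):=J_{\ii q}\big(J_q(z_1,z_2),J_q(z_3,z_4)\big),\quad |z_j|\le1 .
\]
Let~$z_*$ be the average of the~$z_j$, and let~$e^2$ be the average of~$|z_j-z_*|^2$. Then~$K=z_*+q^2P(z)+O(q^4)$, where the polynomial~$P$ vanishes when all the~$z_j$ are equal. Since~$|z_*|^2\le1-e^2$,
\[
|K|\le1-e^2/2+O(q^2e+q^4)\le1+Cq^4
\]
for an absolute constant~$C\ge1$. Assume that~$Cq^4\le1$.

Let~$\mathcal N_0$ be a single sub-system. Let~$\mathcal N_{l+1}$ consist of four copies of~$\mathcal N_l$ connected by~$K$, with the output divided by~$1+Cq^4$. By induction, on the closed unit polydisc the determinant of~$\mathcal N_l$ is non-zero and its transfer function has modulus at most one.

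Put~$r_0:=2\sqrt Cq$. We claim that~$\mathcal N_l$ can map any vector~$\xi\in\C^2$ to any~$o\perp\xi$ with~$\|o\|=r_l\|\xi\|$, while~$\|y_i\|=r_0\|u_i\|$ at every sub-system. Here, as long as~$r_l<1/r_0$,
\[
r_{l+1}\ge r_l\frac{1+q^2r_l^2}{1+Cq^4}\ge r_l(1+q^2r_l^2/4).
\]
Indeed, $qr_l\le1/2$ in this range, so~\eqref{eq:rot} can be applied twice. Each step decreases~$r_l^{-2}$ by at least~$q^2/4$. Hence, $r_l\ge1/r_0$ for some~$l\le q^{-4}+1$.

Close the loop around this~$\mathcal N_l$ through one more sub-system. The resulting matrix has size~$4^l+1$ and width at most two. It satisfies~$\mu\le1$, and~$\bmu\ge1/r_0$ by Lemma~\ref{lem:alt}. For large~$n$, choose~$q$ of order~$(\log n)^{-1/4}$ and add isolated nodes. For the remaining~$n$, take~$A=I$ and decrease~$c_0$.
\end{IEEEproof}

\section{Applications}\label{sec:appl}

The width can often be read from the way a network is assembled.

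\begin{Corollary}\label{cor:classes}
Consider a network of SISO sub-systems with real weights that is finite-gain $L_2$ stable for all LTI sub-systems with gains at most~$\gamma_i$. Then~$\Gamma A/C_2$ is DTDS in each of the following cases.
\begin{enumerate}
\item The network is a block diagram built from the sub-systems and constant gains by series, parallel and feedback connections, with well-posed algebraic loops.
\item The sub-systems form nested groups of arbitrary sizes. In a group with input~$\xi$, member~$j$ has output~$o_j$ and input~$s_jo_j+k_j(\xi+g^\top o)$, and the output of the group is~$g^\top o$. The parameters may vary from group to group.
\item Every biconnected component of the interconnection graph is a directed cycle or has at most three nodes. Self-loops are arbitrary.
\end{enumerate}
If ``three'' is replaced by~$m+1$ in 3), then~$\Gamma A/C_m$ is DTDS.
\end{Corollary}
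\begin{IEEEproof}
In~1), every sub-diagram has one input and one output, so it is a cluster. In~2), every union of members of one group is a cluster, so the members can be merged one at a time. In~3), root the tree of biconnected components at a node. A node, together with any collection of the branches below it, meets the rest of the graph only through that node. A single branch has only one outside neighbor. Both kinds of sets are thus clusters. A branch is the union of at most~$m$ sets of the first kind, or of a directed path of such sets. In the latter case, the sub-paths are clusters as well. Now apply Theorem~\ref{thm:main}.
\end{IEEEproof}

The rank one interconnection of~\cite{OM} is case~2) with a single group. By Remark~\ref{rem:root}, any number of SISO networks as in~1) or~2) may also be connected through a backbone of in-degree at most~$m$, and the loss is then at most~$C_m$.

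\section{Discussion}\label{sec:disc}

For real SISO networks of bounded width, the DTDS test recovers a fixed fraction of the exact LTI stability margin, however large the network is. Both features of the setting in~\cite{OM} are needed for this: the test must use the signs (Example~\ref{ex:signs}), and the weights must be real (Theorem~\ref{thm:complex}).

Several questions are not settled here. We have not estimated~$C_m$, and the value that the proof would give is probably far from optimal. The argument uses the Riemann mapping theorem, and so it does not cover links of rank two or more. Finally, we do not know whether~\eqref{eq:main} holds with one constant for all real matrices.

\section*{Appendix: Proof of Proposition~\ref{prop:key}}

The notations~$\lesssim$ and~$O(\cdot)$ hide constants that depend only on~$m$, unless a subscript shows a further dependence. For a radius~$t$, let~$\|f\|_t^2$ be the mean of~$|f|^2$ over~$|\tau|=t$. We take
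\[
B(f):=4s(f)+\|f\|_t^2,\qquad \chi(f):=r(1-\kappa B(f)).
\]
The constants~$t\le t_1:=1/128$, $\kappa\le1/10$ and~$r$ will be chosen small, in this order, depending only on~$m$. Note that~$|B|\le5$, so~$r/2\le\chi\le3r/2$.

By Lemma~\ref{lem:mean}, every principal sub-matrix of~$T$ has~$\bmu\le32m$. Let~$r<1/(48m)$. By Lemma~\ref{lem:alt}, $\xi=0$ implies~$y=0$, so we may assume that~$\|\xi\|=1$. For the same reason, $y_j=0$ at all the indices that cannot be reached from the support of~$b$ in the graph of~$T$. We delete these indices, setting their variables to zero in~$\Phi$. Replacing~$y_j$ by~$-y_j$ and~$f_j(\zeta)$ by~$-f_j(-\zeta)$ does not change~$B(f_j)$, so we may also assume that~$\lambda_j:=b_jc_j\ge0$.

By~\eqref{eq:conj}, the linear part of~$\Phi$ is~$L(\omega):=\sum_j\lambda_j\omega_j$. The Schwarz lemma gives~$\lambda:=\sum_j\lambda_j\le1$. Let~$\Phi_l$ be the part of~$\Phi$ of degree~$l$. For~$|\omega_j|\le1$, Wiener's inequality applied to~$\Phi(\tau\omega)/\tau$ gives
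\begin{equation}\label{eq:wiener}
|\Phi_l(\omega)|\le2(1-|L(\omega)|),\qquad l\ge2 .
\end{equation}
Fix~$\delta\in(1-\lambda,2]$ and put~$w_j:=\max\{\lambda_j,\delta\}$. Call~$j$ \emph{heavy} if~$\lambda_j\ge\delta$, and \emph{light} otherwise. Let~$H$ be the set of heavy indices, with indicator vector~$\mathbf 1_H$, and let~$\varphi_j:=\sqrt{\delta/w_j}\le1$. If
\begin{equation}\label{eq:omega}
\omega_j\in\{1,e^{\ii\varphi_j}\}\text{ for }j\in H,\quad|\omega_j|\le1\text{ for }j\notin H,
\end{equation}
then the right-hand side of~\eqref{eq:wiener} is~$O(\delta)$.

Denote the left-hand side of~\eqref{eq:conj} by~$F(z)$, and let
\[
u:=(I-TZ)^{-1}b,\quad p:=(I-T^\top Z)^{-1}c,
\]
and~$R:=(I-TZ)^{-1}T$. For~$E=\diag(e)$, we have~$I-T(Z+E)=(I-TZ)(I-RE)$ and
\begin{equation}\label{eq:update}
F(z+e)-F(z)=p^\top E(I-RE)^{-1}u .
\end{equation}

\emph{Step 1: resolvent bounds.} Consider the points~$z$ with~$z_j=f_j(\tau)$ for all heavy~$j$, where~$|\tau|=t_1$, and~$|z_j|=t_1/2$ for all light~$j$. We claim that at these points
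\begin{equation}\label{eq:res}
|p_ju_j|\lesssim w_j,\qquad|p_iR_{ij}u_j|\lesssim\sqrt{w_iw_j}.
\end{equation}
Since~$|z_j|\le1/64$, the matrix~$I-RE$ is non-singular for~$|e_j|\le1/32$. So the principal minors of~$R$ are bounded, and~$|R_{jj}|,|R_{ij}R_{ji}|\lesssim1$.

Let~$e_j:=f_j(\tau e^{\ii\varphi_j})-z_j$ for heavy~$j$, and~$e_j:=-z_j$ for light~$j$. In both cases, $\varphi_j\lesssim|e_j|\le1/32$. Let~$\Delta_j$ denote the increment of a function when~$z_j$ is replaced by~$z_j+e_j$. At all the points involved, the argument of~$\Phi$ in~\eqref{eq:conj} is~$\tau\omega$ with~$\omega$ as in~\eqref{eq:omega}, so~$\Phi=\tau L(\omega)+O(\delta)$. Hence, $|\Delta_j\Phi|\lesssim\sqrt{\delta w_j}$, and~$|\Delta_i\Delta_j\Phi|\lesssim\delta$ for~$i\ne j$. As~$f'$ and~$f''$ are bounded, the same estimates hold for~$F$.

Put~$n_j:=1-e_jR_{jj}$. By~\eqref{eq:update}, $e_jp_ju_j=n_j\Delta_jF$. This proves the first bound in~\eqref{eq:res}, and the second one for~$i=j$. For~$i\ne j$, let~$X:=p_iR_{ij}u_j$ and~$X':=p_jR_{ji}u_i$. Applying~\eqref{eq:update} to the two coordinates gives
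\[
X+X'=\frac{n_in_j}{e_ie_j}\Delta_i\Delta_jF-R_{ij}R_{ji}(\Delta_i+\Delta_j+\Delta_i\Delta_j)F .
\]
Thus, $|X+X'|\lesssim\sqrt{w_iw_j}$. Also, $|XX'|=|p_iu_i\,p_ju_j\,R_{ij}R_{ji}|\lesssim w_iw_j$. These two bounds imply~\eqref{eq:res}.

\emph{Step 2: scaling.} Take geometric means over~$\tau$ and the light variables, on the circles of Step~1, and define
\[
x_i:=\frac{[u_i]}{\sqrt{w_i}}+\sum_j[R_{ij}]\frac{[u_j]}{\sqrt{w_j}}.
\]
Then~$[u_i]\le x_i\sqrt{w_i}$, and~$[p_i]x_i\lesssim\sqrt{w_i}$ by~\eqref{eq:res}. We claim that
\begin{equation}\label{eq:scale}
|T_{il}|x_l\le[R_{il}]x_l\lesssim x_i .
\end{equation}
For light~$l$ this follows from Lemma~\ref{lem:mean}(a), since~$\partial_lu_i=R_{il}u_l$ and~$\partial_lR_{ij}=R_{il}R_{lj}$. For heavy~$l$ we have~$[p_l][u_l]\ge c_lb_l=w_l$. So~$x_l\lesssim[u_l]/\sqrt{w_l}$, and~\eqref{eq:scale} follows from the definition of~$x_i$. Every index is reachable from the support of~$b$, so all the~$x_i$ are positive.

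Replace~$y_i,b_i,c_i,T_{il}$ by~$y_i/x_i$, $b_i/x_i$, $c_ix_i$, $T_{il}x_l/x_i$. This preserves~\eqref{eq:conj}, \eqref{eq:children}, and the conclusion. For heavy~$j$ we now have~$|b_j|,|c_j|\lesssim\sqrt{\lambda_j}$ and~$b_jc_j=\lambda_j$. So a further scaling of the heavy indices, by factors whose moduli are bounded above and below, gives~$b_j=c_j=\sqrt{\lambda_j}$. We arrive at
\begin{equation}\label{eq:light}
\|T\|\lesssim1,\qquad [u_j],[p_j]\lesssim\sqrt\delta\;\text{ for }j\notin H .
\end{equation}
In particular, $|b_j|,|c_j|\lesssim\sqrt\delta$ for light~$j$.

Let~$\nu_j:=\sqrt{\lambda_j}$ for heavy~$j$, and~$\nu_j:=0$ otherwise. Define~$\alpha:=T^\top\nu$, $\beta:=T\nu$, and
\[
V:=\|\alpha\|^2+\|\beta\|^2,\qquad N:=\sum_j\lambda_j\|f_j-f\|_t^2 .
\]

\emph{Step 3: the Schwarzian derivative.} The functions in~$\mathcal U$ have no quadratic terms, so~$\Phi_2(\omega)=\sum_{i,j}c_i\omega_iT_{ij}\omega_jb_j$. Apply~\eqref{eq:wiener} at~$\omega=\mathbf 1_H$, and again after changing one heavy entry to~$e^{\ii\varphi_j}$. The difference of the two values of~$\Phi_2$ is
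\[
(e^{\ii\varphi_j}-1)\sqrt{\lambda_j}(\alpha_j+\beta_j)+(e^{\ii\varphi_j}-1)^2\lambda_jT_{jj}.
\]
Hence,
\begin{equation}\label{eq:quad}
|\nu^\top T\nu|\lesssim\delta,\qquad|\alpha_j+\beta_j|\lesssim\sqrt\delta\;\text{ for }j\in H .
\end{equation}
Let~$z(\tau)$ have entries~$f_j(\tau)$ on~$H$ and~$0$ elsewhere. Then
\begin{equation}\label{eq:diagonal}
F(z(\tau))=f(\Phi(\tau\mathbf 1_H)).
\end{equation}
Comparing the coefficients of~$\tau^3$ gives
\[
\sum_{j\in H}\big(\lambda_js(f_j)+\alpha_j\beta_j\big)=s(f)L(\mathbf 1_H)^3+\Phi_3(\mathbf 1_H).
\]
So~$\sum_{j\in H}\alpha_j\beta_j=-\sigma+O(\delta)$, where~$\sigma:=\sum_j\lambda_j(s(f_j)-s(f))$. Together with~\eqref{eq:quad}, this yields
\begin{equation}\label{eq:schw}
\sum_{j\in H}(\alpha_j^2+\beta_j^2)=2\sigma+O(\delta).
\end{equation}
This is where real weights are essential: for complex weights, the left-hand side does not control the size of~$\alpha$ and~$\beta$.

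\emph{Step 4: comparing~$f$ with the~$f_j$.} Assume that~$t$ is small enough to ensure~$4t\|T\|\le1$. The constants in this step do not depend on~$t$. Let~$|\tau|=t$ and~$z=z(\tau)$, so that~$\|T\|\|Z\|\le1/2$. Write
\[
Zb=Zc=Z\nu=f(\tau)\nu+d(\tau).
\]
The mean of~$\|d\|^2$ over the circle is at most~$N$. We have
\[
F(z)=\nu^\top Z\nu+(Z\nu)^\top R\,Z\nu .
\]
Moreover, $\|R\|\lesssim1$, $\|R\nu\|\le2\|\beta\|$, $\|R^\top\nu\|\le2\|\alpha\|$, and
\[
\nu^\top R\nu=\nu^\top T\nu+\alpha^\top Z(I-TZ)^{-1}\beta=O(\delta+V).
\]
By~\eqref{eq:wiener} and~\eqref{eq:diagonal}, $F(z)=f(\tau)+O(\delta)$. It follows that
\[
\Big|\sum_j\lambda_j(f_j(\tau)-f(\tau))\Big|\lesssim\delta+V+\|d(\tau)\|^2 .
\]
Now use~$|f_j|^2-|f|^2=|f_j-f|^2+2\operatorname{Re}(\bar f(f_j-f))$ and~$|f|\le2t$, and average over the circle. For~$t$ small enough we obtain
\begin{equation}\label{eq:convex}
\sum_j\lambda_j(\|f_j\|_t^2-\|f\|_t^2)\ge N-\tfrac12(\delta+V+N).
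\end{equation}
Fix such a~$t$. From now on the constants may depend on it.

\emph{Step 5: the light indices.} Let~$j$ be light, and let~$\psi(\tau):=u_j(z(\tau))$. Since~$u=b+(I-TZ)^{-1}(f\beta+Td)$, we have~$\psi'(0)=\beta_j$ and
\[
\|\psi\|_t\lesssim\varepsilon:=(\delta+V+N)^{1/2}.
\]
By~\eqref{eq:light} and subharmonicity, the geometric mean of~$|\psi|$ over~$|\tau|=t$ is~$O(\sqrt\delta)$. The Poisson kernel of this circle at a point of modulus~$t/2$ lies between~$1/3$ and~$3$. So it equals~$1/3$ plus~$2/3$ times a probability density that is at most~$4$. Apply this to the subharmonic function~$\log|\psi|$, and use Jensen's inequality for the second part. This gives~$|\psi|\lesssim\delta^{1/6}\varepsilon^{2/3}$ on~$|\tau|=t/2$, so~$\beta_j^2\lesssim\delta^{1/3}\varepsilon^{4/3}$. The same argument with~$p_j$ bounds~$\alpha_j^2$.

Adding these bounds to~\eqref{eq:schw} and using Young's inequality gives~$V\le2\sigma+V/2+N/8+O(\delta)$. That is, $4\sigma\ge V-N/4-O(\delta)$. Combining this with~\eqref{eq:convex}, we find that
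\begin{equation}\label{eq:bellman}
\sum_j\lambda_j(B(f_j)-B(f))\ge\tfrac14(V+N)-O(\delta).
\end{equation}

Write~$\chi_j:=\chi(f_j)$ and~$\chi_0:=\chi(f)$. Since~$\lambda\chi_0\le(\lambda+\delta)\chi_0-r\delta/2$, Eq.~\eqref{eq:bellman} implies that for small~$\kappa$,
\begin{equation}\label{eq:gain}
\sum_j\lambda_j\chi_j\le(\lambda+\delta)\chi_0-r\kappa\varepsilon^2/4 .
\end{equation}
Also, $|B(f_j)-B(f)|\lesssim\|f_j-f\|_t$, so
\begin{equation}\label{eq:spread}
\sum_j\lambda_j(\chi_j-\chi_0)^2\lesssim r^2\kappa^2\varepsilon^2 .
\end{equation}

\emph{Step 6: the vector estimate.} It remains to show that~$o:=\sum_jc_jy_j$ exceeds its linear estimate~$\sum_j\lambda_j\chi_j$ by less than the reserve in~\eqref{eq:gain}. The constants below do not depend on~$\kappa$ or~$r$. Choose a unit vector~$\theta$ with~$\langle\theta,o\rangle=\|o\|$, and put
\[
\eta_j:=y_j-\chi_0\nu_j\theta,\qquad g_j:=(Ty)_j=\chi_0\beta_j\theta+(T\eta)_j .
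\]
Then~$\|g\|\lesssim r\varepsilon+\|\eta\|$. For light~$j$, \eqref{eq:children} gives~$\|\eta_j\|\lesssim r(\varepsilon+\|g\|)$. Hence, for small~$r$,
\[
\|\eta\|+\|g\|\lesssim Q:=r\varepsilon+\|\eta_H\|,
\]
where~$\eta_H$ is the heavy part of~$\eta$. For light~$j$, it follows that
\[
\langle\theta,c_jy_j\rangle\le\lambda_j\chi_j+O(r\varepsilon Q).
\]
For heavy~$j$, \eqref{eq:children} gives
\begin{align*}
2\chi_0\langle\theta,c_jy_j\rangle&=\|y_j\|^2+\chi_0^2\lambda_j-\|\eta_j\|^2\\
&\le2\chi_0\lambda_j\chi_j+\lambda_j(\chi_j-\chi_0)^2\\
&\quad+2\chi_j^2\nu_j\langle\xi,g_j\rangle+\chi_j^2\|g_j\|^2-\|\eta_j\|^2 .
\end{align*}
To sum the cross terms, note that
\begin{align*}
\sum_j\chi_j^2\nu_jg_j&=\chi_0^3(\nu^\top T\nu)\theta+\chi_0^2\sum_j\alpha_j\eta_j\\
&\quad+\sum_j(\chi_j^2-\chi_0^2)\nu_jg_j .
\end{align*}
By~\eqref{eq:quad} and~\eqref{eq:spread}, this vector has norm~$O(r^2\varepsilon Q)$. Summing over all~$j$ thus yields
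\[
\|o\|\le\sum_j\lambda_j\chi_j+O\big(r\kappa^2\varepsilon^2+r\varepsilon Q+rQ^2\big)-\frac{\|\eta_H\|^2}{3r}.
\]
Now~$r\varepsilon Q+rQ^2\lesssim r^2\varepsilon^2+\|\eta_H\|^2$, and for small~$r$ the negative term absorbs~$O(\|\eta_H\|^2)$. By~\eqref{eq:gain},
\[
\|o\|\le(\lambda+\delta)\chi_0-r\varepsilon^2\big(\kappa/4-O(\kappa^2+r)\big).
\]
Choose~$\kappa$ small and then~$r$ small, so that the last bracket is positive. These choices do not depend on~$\delta$. Letting~$\delta$ decrease to~$1-\lambda$ gives~$\|o\|\le\chi(f)$.\hfill\qed

\end{document}
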